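# A Hypertranscendence Theorem for Sampled Flows and the Limits of Exact Koopman Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a sufficiently rich dictionary can make a Koopman model exact. Call an analytic function *closed-form* if its partial derivatives generate a field of finite transcendence degree. This class contains the elementary functions and finite neural networks with the usual analytic activations. We consider polynomial vector fields in dimension at least two with an equilibrium that has rationally independent eigenvalues and lies on no invariant algebraic variety of intermediate dimension. We prove that the states at finitely many distinct times satisfy no nontrivial closed-form relation on any open set of initial states in the component of the flow's domain that contains the equilibrium. The times are arbitrary if the vector field has algebraic coefficients; otherwise, their differences must avoid a countable set. Under these conditions, closed-form dictionaries contain no nontrivial Koopman-invariant subspace, even with time delays, and no closed-form predictor with finite memory is exact. The hypothesis on the equilibrium holds for almost every polynomial vector field of degree at least two. For the classical Lorenz and Van der Pol systems, the conclusions hold for every sampling time and on every open subset of the state space.

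## I. Introduction

A finite-dimensional space of functions that is invariant under the Koopman operator gives an exact linear model of a nonlinear system. Haseli and Cortés showed how to compute the largest such space in the span of a dictionary, centrally with the Symmetric Subspace Decomposition (SSD) algorithm [2] and over a network with its parallel version, P-SSD [1]. What remains is the choice of dictionary. The work [1] observes, without proof, that its polynomial dictionaries for the Van der Pol and Lorenz systems contain only constant eigenfunctions. It also suggests enlarging a dictionary and pruning it again to remove the approximation error. We show that, for these two systems, no enlargement by closed-form functions and time delays can succeed. The obstruction applies to nonlinear models as well.

*Literature Review:* Dictionaries are commonly enriched with neural networks [3] or delays [4], and pruned to approximate invariance [5], [6]. Topological obstructions to exact models concern global embeddings of systems with several limit sets [7]; see also [8]. They do not exclude individual eigenfunctions. Analytic eigenfunctions in fact abound near every point that is not an equilibrium [9].

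Differential algebra gives obstructions of another kind. Ritt [10] proved that the Poincaré functions of rational maps in one variable are hypertranscendental, apart from explicit exceptions. Singer [11] and Casale [12] characterized planar systems with first integrals in several transcendental classes, and [13] treats Liouvillian first integrals in higher dimension. The Van der Pol oscillator has no invariant algebraic curve [14], and the invariant algebraic surfaces of the Lorenz family are classified in [15], [16]. These results on vector fields concern functions and varieties preserved by the whole flow. A relation between snapshots need only hold at particular times, and the sampled map is in general not algebraic.

The closest work in its hypotheses is that of Jaoui [17], who uses nonresonant equilibria and the absence of invariant varieties to control algebraic relations between solutions of generic vector fields. Our proof also borrows three ideas. It studies a flow through the symmetries of the algebraic differential equations that the flow preserves, following Malgrange [18]. It uses the principle that the infinitesimal symmetries of a rigid structure form a flat connection, as in Gromov [19] and Dumitrescu [20]. Finally, it proves functional transcendence with derivations, in the manner of Ax [21].

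*Statement of Contributions:* We work with polynomial systems that satisfy Assumption 3.1, with sampling times whose differences are admissible, and with initial states in the component of the flow's domain that contains the equilibrium. Our main result, Theorem 5.3, states that the snapshots then satisfy no nontrivial closed-form relation. It is an analogue, for nonlinear flows, of the Lindemann–Weierstrass theorem. We deduce that SSD discards every nonconstant function of a closed-form dictionary in its first iteration, that delays do not help, and that piecewise closed-form predictors are wrong almost everywhere. We verify the assumption for the two benchmarks of [1] and for generic polynomial systems. To our knowledge, the result is new even for two snapshots of either benchmark. It concerns exactness and does not rule out good approximations.

*Notation:* We write $\partial_j=\partial/\partial x_j$ and use multi-indices. The expression $g(x+\varepsilon)$ denotes the formal Taylor series $\sum_\alpha \partial^\alpha g\,\varepsilon^\alpha/\alpha!$. A set is *stable* under a derivation if the derivation maps it into itself. The *constants* of a derivation are the elements it annihilates. Varieties are complex. The Appendix lists the standard algebraic facts (A1)–(A6) that we use.

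## II. Preliminaries

*Koopman Operator:* Consider the system
$$\dot x=f(x),\qquad f\in\mathbb C[x_1,\dots,x_n]^n,\quad n\ge2, \tag{1}$$
with flow $T_t$. For a sampling time $\Delta>0$, the Koopman operator is $g\mapsto g\circ T_\Delta$. The generator of the flow is the derivation $\mathcal L=\sum_j f_j\partial_j$. A variety is *invariant* if its ideal is stable under $\mathcal L$. We also write $\mathcal L$ for the generator of $m$ uncoupled copies of (1), whose state is $y=(x^1,\dots,x^m)$.

*Closed-Form Functions:* An analytic function on a connected open set is *closed-form* if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbb C$. Such functions are also called differentially algebraic. We identify real-analytic functions with their complex extensions. In one variable, the closed-form functions are the solutions of algebraic differential equations. Examples are algebraic functions, $\exp$, $\log$, trigonometric functions, the error function and Bessel functions.

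The class is closed under arithmetic operations, differentiation and composition. This follows from the chain rule, because a homomorphism between integral domains cannot increase the transcendence degree. It therefore contains Gaussian radial basis functions and every finite network with tanh, logistic, softplus, GELU or sine activations.

A function is *piecewise closed-form* if its graph is covered by the graphs of countably many closed-form functions. This includes ReLU networks, splines and decision trees.

## III. Problem Setup

We make the following assumption in Sections III–VI.

**Assumption 3.1** *(Nonresonant Equilibrium on No Invariant Variety):* System (1) has an equilibrium $p\in\mathbb C^n$ such that

(a) the eigenvalues $\lambda_1,\dots,\lambda_n$ of $Df(p)$ are linearly independent over $\mathbb Q$;

(b) the only irreducible invariant varieties containing $p$ are $\{p\}$ and $\mathbb C^n$. □

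Consider the open set of complex initial states whose solutions exist on $[0,t]$, and let $\mathcal M_t$ be its connected component containing $p$. It contains any given bounded set when $t$ is small. If $f$ and $p$ are real and the real system is forward complete, it contains $\mathbb R^n$ for all $t$.

Let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $f$. It contains the coordinates of the isolated equilibrium $p$, and hence the $\lambda_i$. We call $\tau>0$ *admissible* if $e^{\lambda_i\tau}\notin\Bbbk$ for some $i$.

**Lemma 3.2** *(Admissible Times):* All but countably many $\tau>0$ are admissible, and positive integer multiples of an admissible time are admissible. If $f$ has algebraic coefficients, every $\tau>0$ is admissible.

*Proof:* The first two claims hold because $\Bbbk$ is countable and algebraically closed. The Gelfond–Schneider theorem [22] states that $e^a$ and $e^{ab}$ are not both algebraic if $a\ne0$ and $b$ is algebraic and irrational. Apply it with $a=\lambda_1\tau$ and $b=\lambda_2/\lambda_1$. ∎

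*Problem Statement:* Fix times $0\le t_1<\dots<t_m$ whose pairwise differences are admissible, and define the snapshot map
$$\gamma(x)=\big(T_{t_1}(x),\dots,T_{t_m}(x)\big),\qquad x\in\mathcal M_{t_m}.$$
We seek all closed-form functions $H$ such that $H\circ\gamma$ vanishes on an open set. An eigenfunction, an invariant dictionary or an exact predictor in closed form would each give such a function. We do not require $H$ to be defined near the equilibrium.

## IV. Hypertranscendence of the Principal Eigenfunctions

Let $\mathcal O$ be the ring of rational functions regular at $p$, with maximal ideal $\mathfrak m$ and completion $\hat{\mathcal O}=\mathbb C[[x-p]]$. Denote the fraction fields of these rings by $K$ and $\hat K$. By Assumption 3.1(a) and Poincaré's formal linearization theorem [23], there are formal coordinates $z_1,\dots,z_n$ at $p$ with
$$\mathcal Lz_i=\lambda_i z_i .$$
These are the principal eigenfunctions; we do not need them to converge. The vector fields $e_i=z_i\,\partial/\partial z_i$ commute and form a basis over $\hat K$, and $\mathcal L=\sum_i\lambda_ie_i$. We write $w_i=\log z_i$. Only derivatives of $w_i$ of positive order will occur, and these belong to $\hat K$.

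For $m$ copies of the system, put $\bar p=(p,\dots,p)$ and $\zeta=(z(x^1),\dots,z(x^m))$. Let $\hat K_m$ be the fraction field of $\mathbb C[[y-\bar p]]=\mathbb C[[\zeta]]$. Each monomial in $\zeta$ is an eigenvector of $\mathcal L$, and we call its eigenvalue its *weight*. By Assumption 3.1(a), only finitely many monomials have a given weight, and at most one does when $m=1$.

**Lemma 4.1** *(Formal Eigenfunctions):* An $\mathcal L$-stable ideal of $\mathbb C[[\zeta]]$ contains the weight components of its elements. If $r\in\hat K_m$ satisfies $\mathcal Lr=\kappa r$ with $\kappa\in\mathbb C$, then $r\in\mathbb C(\zeta)$. For $m=1$, such an $r$ is a scalar multiple of a Laurent monomial in $z$. In particular, the constants of $\mathcal L$ in $\hat K$ are the complex numbers.

*Proof:* Modulo any power of the maximal ideal, the projection onto a weight space is a polynomial in $\mathcal L$. Ideals of $\mathbb C[[\zeta]]$ are closed, which gives the first claim. The ideal $\{g: gr\in\mathbb C[[\zeta]]\}$ is nonzero and stable, so it contains some $g\neq0$ of a single weight. Then $gr$ also has a single weight. Both are polynomials in $\zeta$, and both are multiples of monomials when $m=1$. ∎

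The next result shows that no nontrivial product of complex powers of the $z_i$ is closed-form, in the formal sense.

**Theorem 4.2** *(Principal Eigenfunctions are Hypertranscendental):* Let $c\in\mathbb C^n\setminus\{0\}$ and $u=\sum_ic_iw_i$. The field $E=K(\partial^\alpha u:|\alpha|\ge1)$ has infinite transcendence degree over $K$.

*Proof:* Suppose the degree is finite. Write $u_j=\partial_ju$, and note that $\mathcal Lu=\sum_i c_i\lambda_i$ is a number. We construct a flat connection from the symmetries of the equations of $u$, and use it to show that $du$ has no pole.

*Step 1: symmetries.* Let $A=K[U_\alpha:|\alpha|\ge1]$ be the polynomial ring in the derivatives $U_\alpha=\partial^\alpha U$ of an indeterminate $U$, and write $U_j=\partial_jU$. Let $\mathfrak p$ be the kernel of the map $A\to E$ given by $U_\alpha\mapsto\partial^\alpha u$. Put $\hat A=\hat K\otimes_KA$ and $\hat{\mathfrak p}=\hat K\otimes_K\mathfrak p$. Both ideals are stable under every $\partial_j$.

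For $b\in\hat K[[\varepsilon]]^n$, let $\xi_b$ be the $\hat K$-linear derivation of $\hat A$ that sends $U_\alpha$ to the coefficient of $\varepsilon^\alpha/\alpha!$ in
$$\sum_j b_j(\varepsilon)\,U_j(x+\varepsilon).$$
Define $\nabla_j=\partial_j-\partial/\partial\varepsilon_j$, where $\partial_j$ acts on coefficients. These operators commute and annihilate Taylor series. Hence $[\partial_j,\xi_b]=\xi_{\nabla_jb}$, and the $K$-vector space
$$\mathcal B=\{b\in K[[\varepsilon]]^n:\ \xi_b\mathfrak p\subseteq\mathfrak p\}$$
is stable under every $\nabla_j$.

We claim that the vectors $b(0)$, $b\in\mathcal B$, span $K^n$. For a vector field $Y=\sum_jY_j\partial_j$ over $\hat K$, write $\xi_Y$ for $\xi_b$ with $b_j=Y_j(x+\varepsilon)$. This derivation commutes with the $\partial_j$ and sends $U_\alpha$ to $\partial^\alpha(YU)$. The elements $V_\alpha=e_1^{\alpha_1}\cdots e_n^{\alpha_n}U$, $|\alpha|\ge1$, are another system of free generators of $\hat A$ over $\hat K$. If $Y$ is a constant combination of the $e_i$, it commutes with them, so $\xi_YV_\alpha=YV_\alpha$. Thus $Y-\xi_Y$ acts on a polynomial in the $V_\alpha$ by applying $Y$ to its coefficients.

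Since $\mathcal Lu$ is a number, $\xi_{\mathcal L}$ maps $\hat A$ into $\hat{\mathfrak p}$. Therefore $\hat{\mathfrak p}$ is stable under $\mathcal L-\xi_{\mathcal L}$. By (A1) and Lemma 4.1, it is spanned over $\hat K$ by polynomials in the $V_\alpha$ with complex coefficients. It is then stable under each $e_i-\xi_{e_i}$, and hence under each $\xi_{e_i}$.

Applying any $K$-linear map $\ell:\hat K\to K$ to the coefficients of $e_i(x+\varepsilon)$ now gives an element of $\mathcal B$ with value $\ell(e_i)$ at $\varepsilon=0$. A covector in $K^n$ that annihilates all these values annihilates all the $e_i$, so it is zero. This proves the claim.

*Step 2: a flat connection of finite rank.* Define
$$\mathcal S=\Big\{\sum_jb_j(\varepsilon)\,u_j(x+\varepsilon):\ b\in\mathcal B\Big\}\subseteq E[[\varepsilon]].$$
This $K$-vector space is stable under the $\nabla_j$. Each $b\in\mathcal B$ induces a $K$-linear derivation $\xi_b$ of $E$. For $|\alpha|\ge1$, the coefficient of $\varepsilon^\alpha/\alpha!$ in the corresponding $s\in\mathcal S$ is $\xi_b(\partial^\alpha u)$.

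Choose $l$ such that $E$ is algebraic over the field generated over $K$ by the derivatives of order at most $l$. By (A4), $s$ is determined by its coefficients of order at most $l$. These lie in the $K$-span of the derivatives of $u$ of order at most $l+1$. Hence $\dim_K\mathcal S<\infty$.

Let $N=\operatorname{span}_K\{u_1,\dots,u_n\}$ and $\nabla_f=\sum_jf_j\nabla_j$. By Step 1, evaluation at $\varepsilon=0$ maps $\mathcal S$ onto $N$. Moreover,
$$(\nabla_fs)(0)=\mathcal L(s(0))-\xi_b(\mathcal Lu)=\mathcal L(s(0)).$$
So $N^*$ is a $\nabla_f$-stable subspace of $\mathcal S^*$, equipped with the dual connection. Identify $\theta\in N^*$ with the rational one-form $\sum_j\theta(u_j)\,dx_j$. Because $\mathcal Lu_j=-\sum_k(\partial_jf_k)u_k$, the operator $\nabla_f$ acts on these forms as the Lie derivative along $f$. The inclusion $N\subset\hat K$ is an element of $\hat K\otimes_KN^*$. It corresponds to $du$ and satisfies $\nabla_f\,du=0$.

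*Step 3: absence of poles.* Suppose $\Lambda\subseteq\Lambda'$ are finitely generated, $\nabla_f$-stable $\mathcal O$-submodules of $\mathcal S^*$ of equal rank. The annihilator of $\Lambda'/\Lambda$ is a nonzero $\mathcal L$-stable ideal. By (A2) and Assumption 3.1(b),
$$\mathfrak m^k\Lambda'\subseteq\Lambda\quad\text{for some }k. \tag{2}$$

Let $\Lambda_0\subset N^*$ consist of the forms regular at $p$, and put $\Lambda_{i+1}=\Lambda_i+\sum_j\mathcal O\,\nabla_j\Lambda_i$. These modules are finitely generated. They are $\nabla_f$-stable because $[\nabla_f,\nabla_j]=-\sum_k(\partial_jf_k)\nabla_k$. Fix $i$ such that $\Lambda_i$ and $\Lambda_{i+1}$ have equal rank. Since $n\ge2$, (2) shows that their localizations agree at every height-one prime $\mathfrak q$ of $\mathcal O$. The double dual
$$\Lambda=\bigcap_{\mathfrak q}(\Lambda_i)_{\mathfrak q}$$
is therefore finitely generated and stable under every $\nabla_j$.

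By (A5), the completion $\hat\Lambda$ has a basis annihilated by all the $\nabla_j$. The coordinates of $du$ in this basis are elements of $\hat K$ annihilated by $\mathcal L$. By Lemma 4.1 they are numbers, so $du\in\hat\Lambda$.

Next, apply (2) to $\Lambda_0\subseteq\Lambda\cap N^*$. A rational form that is regular in codimension one near $p$ is regular at $p$, so $\Lambda\cap N^*=\Lambda_0$. Thus $\Lambda/\Lambda_0$ is torsion-free and embeds in a free module. By flatness of completion, $\hat\Lambda/\hat\Lambda_0$ is also torsion-free. The class of $du$ is torsion, so $du\in\hat\Lambda_0$. Hence $du$ has power series coefficients, which contradicts $du=\sum_ic_i\,dz_i/z_i$. ∎

We use this theorem to produce derivations. Let $F=K(\partial^\alpha w_i:|\alpha|\ge1,\ i\le n)$, and let $F_l$ be the subfield obtained by restricting to $|\alpha|\le l$. For a derivation $\xi$ of $F$, define
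$$\beta_\xi(\varepsilon)=\sum_{|\alpha|\ge1}\xi(\partial^\alpha w)\,\frac{\varepsilon^\alpha}{\alpha!}\in F[[\varepsilon]]^n .$$

**Proposition 4.3** *(High-Order Variations Span All Directions):* For every $l\geq 1$, there are derivations $\xi_1,\dots,\xi_n$ of $F$ that vanish on $F_l$ and satisfy $\det[\beta_{\xi_1},\dots,\beta_{\xi_n}]\neq0$.

*Proof:* Let $\mathcal V_l$ be the span, over the fraction field of $F[[\varepsilon]]$, of the $\beta_\xi$ with $\xi|_{F_l}=0$. These spaces decrease with $l$, so they equal a fixed space $\mathcal V$ for all $l\ge l_0\ge1$. We must show that $\dim\mathcal V=n$.

If $\xi$ vanishes on $F_{l_0+1}$, then $[\partial_j,\xi]$ vanishes on $F_{l_0}$ and $\nabla_j\beta_\xi=\beta_{[\partial_j,\xi]}$. So $\mathcal V$ is stable under the $\nabla_j$. Let $\mathcal L_\varepsilon=\sum_jf_j(x+\varepsilon)\,\partial/\partial\varepsilon_j$. Applying $\xi$ to the coefficients of the identity $\mathcal L_\varepsilon w(x+\varepsilon)=\lambda$ gives $\mathcal L_\varepsilon\beta_\xi=0$. So $\mathcal V$ is stable under $\mathcal L_\varepsilon$ as well.

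By (A1), each entry $r$ of the reduced echelon basis of $\mathcal V$ satisfies $\nabla_jr=0$ for all $j$ and $\mathcal L_\varepsilon r=0$. The ideal of denominators of $r$ in $F[[\varepsilon]]$ is stable under the $\nabla_j$. Some $\nabla_j$ lowers the order of any nonzero nonunit, so this ideal contains a unit, and $r$ is a power series. The equations now give $r=r_0(x+\varepsilon)$ with $r_0\in F$ and $\mathcal Lr_0=0$. By Lemma 4.1, $r\in\mathbb C$.

If $\dim\mathcal V<n$, some $c\in\mathbb C^n\setminus\{0\}$ therefore annihilates $\mathcal V$. Every derivation of $F$ that vanishes on $F_{l_0}$ then annihilates all derivatives of $\sum_ic_iw_i$. By (A4), these derivatives are algebraic over the finitely generated field $F_{l_0}$, contradicting Theorem 4.2. ∎

## V. Independence of the Snapshots

We first exclude polynomial relations and then use Proposition 4.3 to exclude all closed-form relations.

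### A. Polynomial Relations

**Lemma 5.1** *(Invariant Varieties of Several Copies):* Let $W\subseteq(\mathbb C^n)^m$ be an irreducible invariant variety containing $\bar p$, and let $\pi$ forget one factor. Either $\bar p$ is isolated in its fiber of $\pi|_W$, or $W$ is the product of that factor with a variety in the remaining factors. In particular, $n$ divides $\dim W$.

*Proof:* Write $y=(y',x)$, where $x$ is the forgotten factor, and $\bar p=(\bar p',p)$. The fiber over $\bar p'$ is invariant. If $\bar p$ is not isolated in it, Assumption 3.1(b) gives $W\supseteq\{\bar p'\}\times\mathbb C^n$. The ideal of $W$ then generates a prime ideal $\mathfrak a$ of $K[y']$ contained in $\mathfrak n=(y'-\bar p')$.

For each $k$, the $K$-vector space $(\mathfrak a+\mathfrak n^k)/\mathfrak n^k$ is $\mathcal L$-stable. Take its reduced echelon basis with respect to the monomials in the principal eigenfunctions of $y'$. If a basis element $g$ has a pivot of weight $\kappa$, then $\mathcal Lg-\kappa g$ has no pivot terms and so vanishes. Hence each coefficient of $g$ is a rational eigenfunction of $\mathcal L$. By Lemma 4.1 and Theorem 4.2, it is a number.

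Consequently $\mathfrak a+\mathfrak n^k$ is stable under every $\partial/\partial x_j$. By Krull's intersection theorem, so is $\mathfrak a=\bigcap_k(\mathfrak a+\mathfrak n^k)$. Thus $W$ is invariant under translations of $x$, which gives the product structure.

The statement on dimensions follows by induction on $m$, since $\dim W-\dim\overline{\pi(W)}$ is either $0$ or $n$. ∎

**Proposition 5.2** *(Snapshots are Algebraically Independent):* No nonzero polynomial in $\mathbb C[y]$ vanishes on $\gamma(\mathcal M_{t_m})$.

*Proof:* We first treat polynomials over $\Bbbk$. Let $W$ be the smallest variety defined over $\Bbbk$ that contains the image of $\gamma$. It is irreducible because $\mathcal M_{t_m}$ is connected, it is invariant, and it contains $\bar p$.

Suppose $W$ is not the whole space. After discarding some of the times, we may assume that every projection forgetting one factor is dominant on $W$. We have $m\ge2$, since each $T_t$ is a local diffeomorphism. By Lemma 5.1, $\bar p$ is isolated in its fiber for all $m$ projections, and $\dim W=n(m-1)$.

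If $m=2$, the image of $D\gamma(p)$ is the graph of $e^{(t_2-t_1)Df(p)}$. This $n$-dimensional linear space lies in the $n$-dimensional tangent cone of $W$ at $\bar p$. It is therefore a component of that cone and is defined over $\Bbbk$. Hence $e^{\lambda_i(t_2-t_1)}\in\Bbbk$ for all $i$, contradicting admissibility.

Now let $m\ge3$, and let $\pi$ forget the last factor. The points where $W$ is singular or $\pi|_W$ is not a local isomorphism form a proper invariant algebraic subset of $W$. By Lemma 5.1, its components through $\bar p$ have codimension at least $n\ge2$. Near $\bar p$, the map $\pi|_W$ is finite onto a ball, and it is a covering outside an analytic subset of codimension at least two. The complement of that subset is simply connected. One sheet of the covering therefore defines a bounded holomorphic map, which extends to the ball.

We obtain an algebraic holomorphic map $\Psi(x^1,\dots,x^{m-1})$ with $\Psi(p,\dots,p)=p$. Its graph is a branch of $W$, so $\Psi$ commutes with the flows. Thus $z_i\circ\Psi$ has weight $\lambda_i$, which means that
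$$z\circ\Psi=\sum_{a=1}^{m-1}C_a\,z(x^a)$$
for constant diagonal matrices $C_a$. Each $C_a$ is invertible, because $\bar p$ is isolated in its fiber for the projection forgetting $x^a$. Differentiating in $x^1$ and $x^2$ and evaluating at $(x,p,\dots,p)$ gives
$$Dz(x)=C_1^{-1}C_2\,Dz(p)\,(D_{x^2}\Psi)^{-1}D_{x^1}\Psi .$$
Hence $Dz$ is algebraic over $K$. So is $z_1=\mathcal Lz_1/\lambda_1$, contradicting Theorem 4.2. This proves the statement over $\Bbbk$.

To pass to $\mathbb C$, note that $\mathcal L$ annihilates no nonconstant element of $\mathbb C(y)$. If $g/h$ were such an element, in lowest terms, a suitable linear combination of $g$ and $h$ would define an invariant hypersurface through $\bar p$. Lemma 5.1 forbids this.

Suppose now that $P\in\mathbb C[y]\setminus\{0\}$ vanishes on the image of $\gamma$, and let $\mu_1,\dots,\mu_s$ be its monomials. By (A3), the Wronskian $\det(\mathcal L^{i-1}\mu_j)$ is a nonzero polynomial over $\Bbbk$. It vanishes on the image of $\gamma$, because every $\mathcal L^iP$ does. This contradicts the first part. ∎

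### B. Closed-Form Relations

The following is our main result.

**Theorem 5.3** *(Snapshots Satisfy No Closed-Form Relation):* Let system (1) satisfy Assumption 3.1, and let $0\le t_1<\dots<t_m$ have admissible pairwise differences. Let $H$ be a closed-form function on a connected open subset of $(\mathbb C^n)^m$. If
$$H\big(T_{t_1}(x),\dots,T_{t_m}(x)\big)=0$$
for all $x$ in a nonempty open set $\mathcal U\subseteq\mathcal M_{t_m}$, then $H\equiv0$. The same holds if $\mathcal U$ is a nonempty open subset of $\mathbb R^n$ contained in $\mathcal M_{t_m}$.

*Proof:* By the identity theorem, we may take $\mathcal U$ to be a complex ball. Suppose $H\not\equiv0$. We expand the relation along $\gamma$ and show that it has too many infinitesimal symmetries.

*Step 1: the coefficient field.* Let $\mathbb M$ be the field of meromorphic functions on $\mathcal U$. Let $R\subseteq\mathbb M$ be generated over $\mathbb C$ by the components of $\gamma$ and all $(\partial^\alpha H)\circ\gamma$. Then $R$ has finite transcendence degree. It is $\mathcal L$-stable because $\gamma$ commutes with the flows. By Proposition 5.2, the substitution $y=\gamma$ embeds $\mathbb C(y)$ in $R$.

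Let $F^a\subset\hat K_m$ be the copy of $F$ in the variables $x^a$, and let $\mathbb F$ be the compositum of these copies. They involve disjoint sets of variables and are algebraically independent over $\mathbb C$. By (A6), there is a free composite $\Omega$ of $R$ and $\mathbb F$ over $\mathbb C(y)$ to which $\mathcal L$ extends. Let $\Omega_0$ be its field of $\mathcal L$-constants. Lemma 4.1 and (A3) give
$$\operatorname{trdeg}_{\mathbb C}\Omega_0\le nm+\operatorname{trdeg}_{\mathbb C}R<\infty. \tag{3}$$

*Step 2: the ideal of the relation.* Let $\varepsilon=(\varepsilon^1,\dots,\varepsilon^m)$. Let $I\subseteq\Omega[[\varepsilon]]$ be generated by the Taylor series
$$(\mathcal L^kH)(\gamma+\varepsilon)\in R[[\varepsilon]],\qquad k\ge0 .$$
This ideal is nonzero because $H\not\equiv0$. Consider the derivation
$$\mathcal D=\mathcal L+\sum_{a,j}\big(f_j(x^a+\varepsilon^a)-f_j(x^a)\big)\frac{\partial}{\partial\varepsilon^a_j},$$
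where $\mathcal L$ acts on coefficients. It sends the Taylor series of a function $G$ to that of $\mathcal LG$, so it preserves $I$.

The series $\eta^a=w(x^a+\varepsilon^a)-w(x^a)$ have coefficients in $F^a$ and form a second system of formal coordinates. They satisfy $\mathcal D\eta^a=\lambda-\lambda=0$. In the coordinates $\eta$, the derivation $\mathcal D$ therefore acts by applying $\mathcal L$ to coefficients. By (A1), every truncation of $I$ is spanned over $\Omega$ by polynomials in $\eta$ with coefficients in $\Omega_0$.

*Step 3: symmetries of the ideal.* Fix $a$, and let $\Omega'$ be generated by $R$ and the $F^b$ with $b\ne a$. By (3), for some $l\ge 1$ the field $\Omega'F^a_l$ contains a transcendence basis of $\Omega_0$. Let $\xi$ be a derivation of $F^a$ that vanishes on $F^a_l$. The fields $F^a$ and $\Omega'$ are algebraically independent over $\mathbb C(x^a)$. By (A4), $\xi$ extends to a derivation of $\Omega$ that vanishes on $\Omega'$. The extension also vanishes on $\Omega_0$.

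We can apply $\xi$ to the coefficients of a series in either coordinate system. In the coordinates $\varepsilon$, this preserves $I$, because the generators have coefficients in $R$. In the coordinates $\eta$, it preserves every truncation of $I$ by Step 2, and hence $I$ itself. The difference of the two operations is the vector field
$$\sum_i\beta_{\xi,i}(\varepsilon^a)\,\frac{\partial}{\partial\eta^a_i},$$
which therefore preserves $I$. By Proposition 4.3 and Cramer's rule, there is a nonzero series $\delta_a(\varepsilon^a)$ such that every $\delta_a\,\partial/\partial\eta^a_i$ preserves $I$.

Put $\delta=\prod_a\delta_a$, and let $\partial$ be any partial derivative in $\eta$. If $\delta^kg\in I$, applying $\delta\partial$ shows that $\delta^{k+1}\partial g\in I$. Some iterated derivative of a nonzero element of $I$ is a unit. Hence
$$\delta^k\in I\quad\text{for some }k. \tag{4}$$

*Step 4: restriction to the snapshots.* Embed $\Omega$ and $\mathbb M$ in a common field over $R$. With $n$ new variables $s$, substitute
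$$\varepsilon^a=T_{t_a}(x+s)-T_{t_a}(x).$$
Each generator of $I$ becomes the Taylor series of $\mathcal L^k(H\circ\gamma)=0$. Each $\delta_a$ remains nonzero, because it depends only on $\varepsilon^a$ and $DT_{t_a}$ is invertible. This contradicts (4). ∎

**Remark 5.4** *(Scope):* Analytic relations between snapshots always exist, for instance $x^2=T_{t_2-t_1}(x^1)$. Each individual trajectory is also a closed-form function of time. The theorem concerns the dependence on the initial state. Assumption 3.1(b) cannot be dropped, as linear systems show, and neither can $n\ge2$, since scalar equations are solved by quadrature. □

## VI. Consequences for Koopman Learning

In this section, $f$ is real, $\Delta$ is admissible, and $T=T_\Delta$. We begin with the algorithms of [1], [2].

**Corollary 6.1** *(SSD Retains Only Constants):* Let $D=[d_1,\dots,d_{N_d}]$ consist of linearly independent closed-form functions on a connected open set. Let $\mathcal U\subseteq\mathbb R^n\cap\mathcal M_\Delta$ be open and nonempty, with $D$ and $D\circ T$ defined on it.

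(a) If $g,h\in\operatorname{span}D$ and $h\circ T=g$ on $\mathcal U$, then $g$ and $h$ are constant.

(b) Let $X$ contain at least $2N_d$ independent samples from a density on $\mathcal U$, and let $Y$ contain their images under $T$. Almost surely, the first iteration of SSD discards every nonconstant function.

*Proof:* For (a), apply Theorem 5.3 to $H=h(x^2)-g(x^1)$.

For (b), consider the functions $x\mapsto D(x)a+D(T(x))b$. They form a space of dimension at most $2N_d$. By Theorem 5.3, each nonzero member vanishes only on a null set. Each new sample therefore almost surely lowers the dimension of the subspace vanishing at all previous samples, until that dimension is zero. Hence $D(X)a+D(Y)b=0$ implies that $Da$ and $Db$ are constant, by (a). The first iteration of SSD retains exactly the functions $Da$ arising from this null space. ∎

Over a strongly connected network, P-SSD finds the same subspace as SSD [1, Section V], so it too retains only constants. The next result shows that delays do not change the outcome.

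**Corollary 6.2** *(No Invariant Subspaces with Delays):* Let $G$ be a nonconstant closed-form function and put $g(x)=G(x,T(x),\dots,T^{m-1}(x))$. No identity
$$\sum_{j=0}^dq_j\,g\circ T^j=0,\qquad q_j\in\mathbb C,\quad q_d\neq0,$$
holds on a nonempty open subset of $\mathbb R^n\cap\mathcal M_{(m+d-1)\Delta}$. In particular, $g$ belongs to no finite-dimensional Koopman-invariant space on a forward-invariant open set contained in every $\mathcal M_t$.

*Proof:* By Theorem 5.3, such an identity would make $\sum_jq_jG(x^{j+1},\dots,x^{j+m})$ vanish on an open set of independent variables. Let $a$ be the last argument on which $G$ depends. Only the term $j=d$ depends on $x^{d+a}$, a contradiction. The last statement follows from the Cayley–Hamilton theorem. ∎

Linearity of the model plays no role in the obstruction.

**Corollary 6.3** *(Nonlinear Predictors are Wrong Almost Everywhere):* Let $h$ be a nonconstant closed-form function and let $G$ be piecewise closed-form. The set of $x\in\mathbb R^n\cap\mathcal M_{m\Delta}$ satisfying
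$$h(T^m(x))=G\big(x,T(x),\dots,T^{m-1}(x)\big)$$
has Lebesgue measure zero.

*Proof:* For each of the countably many pieces $G_k$, the function $h(x^{m+1})-G_k(x^1,\dots,x^m)$ is closed-form and nonzero. Its composition with the snapshot map is analytic and, by Theorem 5.3, vanishes on no open set. Its real zeros therefore form a null set. ∎

Finally, a fixed analytic architecture cannot match the true predictor and all its derivatives, even in a limit of parameters.

**Corollary 6.4** *(Error Floor for a Fixed Architecture):* Let $\mathcal U\subseteq\mathbb R^n\cap\mathcal M_\Delta$ be open and connected. Let $h$ be a nonconstant closed-form function defined on $T(\mathcal U)$, and let $G(x,\theta)$ be jointly closed-form on $\mathcal U\times\Theta$. There is $k$ such that, for almost every $x\in\mathcal U$,
$$\inf_{\theta\in\Theta}\ \max_{|\alpha|\le k}\big|\partial^\alpha(h\circ T)(x)-\partial_x^\alpha G(x,\theta)\big|>0 .$$

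*Proof:* Let $s$ be the transcendence degree of the field generated by $G$ and its derivatives. By Corollary 6.3, $h\circ T$ is not closed-form, so some $s+1$ of its derivatives are algebraically independent. The corresponding derivatives of $G$ satisfy a nonzero polynomial equation $P=0$. At almost every $x$, the chosen derivatives of $h\circ T$ lie outside the closed set $\{P=0\}$, and hence at positive distance from it. ∎

## VII. Examples

We verify Assumption 3.1 for the two continuous-time examples of [1] and for generic systems.

**Example 7.1** *(Van der Pol Oscillator):* Consider
$$\dot x_1=x_2,\qquad \dot x_2=-x_1+(1-x_1^2)x_2 .$$
The eigenvalues at the origin are $(1\pm i\sqrt3)/2$, whose ratio is not real. Odani's theorem [14] states that the polynomial system $\dot x_1=x_2$, $\dot x_2=-a(x_1)x_2-g(x_1)$ has no invariant algebraic curve if $a,g\ne0$, $\deg a\ge\deg g$, and $g/a$ is nonconstant. So Assumption 3.1 holds.

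The system is forward complete and has rational coefficients. All our conclusions therefore hold for arbitrary distinct sampling times and on every open subset of $\mathbb R^2$. □

**Example 7.2** *(Chaotic Lorenz System):* Consider
$$\dot x_1=\sigma(x_2-x_1),\qquad \dot x_2=x_1(\rho-x_3)-x_2,\qquad \dot x_3=x_1x_2-bx_3,$$
with $(\sigma,\rho,b)=(10,28,8/3)$ and $p=(6\sqrt2,6\sqrt2,27)$.

*Eigenvalues.* The numbers $3\lambda_i$ are the roots of $\nu^3+41\nu^2+912\nu+38880$. This cubic is strictly increasing on $\mathbb R$ and changes sign between $-42$ and $-41$. It is therefore irreducible over $\mathbb Q$, with one irrational real root and two nonreal roots. In a rational linear relation, the conjugate roots must have equal coefficients. Since the sum of the roots is rational and nonzero, the relation is trivial. This proves Assumption 3.1(a).

*Invariant curves.* Suppose an irreducible invariant curve passes through $p$. In its function field, put $x=x_1$, $v=x^2-2\sigma x_3$ and $\kappa=b-2\sigma$. Then
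$$\ddot x+(\sigma+1)\dot x+\sigma(1-\rho)x+\tfrac12x(x^2-v)=0, \tag{5}$$
$$\dot v+bv=\kappa x^2. \tag{6}$$
The function $x$ is nonconstant, since otherwise the equations would make all three coordinates constant. So $x$ has a pole on the smooth projective model of the curve. At any point of this model, with local parameter $s$, time differentiation is a unit times $s^{1-d}\,\mathrm d/\mathrm ds$ for some integer $d$.

At a pole of $x$ with $d\le0$, differentiation does not raise pole orders. By (5), $x_3$ is finite there. Then $xx_2=\dot x_3+bx_3$ is finite, so $x_2$ vanishes.

At a pole of $x$ with $d>0$, the functions are Puiseux series in a local time $\tau$. We use the classical resonance computation of [24]. By (6), $v$ has a smaller pole order than $x^2$, and (5) then forces $x\sim a/\tau$ with $a^2=-4$. Hence $v\sim4\kappa/\tau$. A first relative correction to $x$ of order $\tau^q$, with $0<q<1$, would enter (5) with the nonzero factor $(q+1)(q-4)$ and could not cancel. Thus
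$$x=a\tau^{-1}\big(1+a_1\tau+o(\tau)\big).$$
The coefficient of $\tau^{-2}$ in (5) gives $a_1=-(\sigma+1+2\kappa)/6$. The coefficient of $\tau^{-1}$ in (6) gives $\kappa(b+2a_1)=0$. Together they require $(b-2\sigma)(b+3\sigma-1)=0$, which is false. So this case does not occur.

Finally, suppose $x$ is finite at a pole of $x_2$. Then $\dot x$ has a pole, so $d>0$, and (6) shows that $v$ is finite. The term $\ddot x$ then has a higher pole order than all other terms of (5), which is impossible.

Thus $x_2$ has a zero and no pole, so $x_2\equiv0$. This contradicts $x_2(p)\ne0$.

*Invariant surfaces.* Their absence is known [15], [16], and it also follows from the above. By Lemma 4.1, an invariant surface through $p$ has a formal branch $\{z_i=0\}$. The cubic remains irreducible over $\mathbb Q(\sqrt2)$, so some automorphism of $\mathbb C$ fixes $p$ and moves $\lambda_i$. The conjugate surface has a branch $\{z_j=0\}$ with $j\ne i$. The singular locus of the union of the two surfaces then contains an invariant curve through $p$, which we have excluded.

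So Assumption 3.1 holds. The system is forward complete and has rational coefficients. All our conclusions therefore hold for arbitrary distinct sampling times and on every open subset of $\mathbb R^3$. □

**Example 7.3** *(Generic Polynomial Systems):* Fix $n\ge2$ and a degree at least two, and suppose all the coefficients of $f$ are algebraically independent over $\mathbb Q$. This holds for almost every real choice of coefficients. Complex equilibria exist by Bézout's theorem. We show that each of them satisfies Assumption 3.1.

The coordinates of $p$ and the Taylor coefficients of positive order at $p$ determine $f$, and they are as many as the coefficients of $f$. They are therefore algebraically independent. Move $p$ to the origin and diagonalize $Df(p)$, using eigenvectors with first entry one. The same count shows that the $\lambda_i$ and the new nonlinear coefficients are algebraically independent. This gives Assumption 3.1(a).

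Suppose an invariant variety of intermediate dimension contains $p$. By Lemma 4.1, it has a formal branch $\{z_j=0:j\notin J\}$, where $|J|$ is its dimension. This branch is a graph $x_j=h_j(x_J)$, and each $h_j$ is algebraic. The invariance equation expresses the coefficients of $h_j$ as polynomials in the nonlinear coefficients, with coefficients in $\mathbb Q(\lambda)$.

That $h_j$ satisfies a nonzero polynomial equation of a given degree is a rank condition on its coefficients. By algebraic independence, the condition persists for every choice of the nonlinear coefficients. Choose $i\in J$ and $j\notin J$, take $\dot x_j=\lambda_jx_j+x_ix_j+x_i^2$, and let all other equations be linear. Then
$$h_j=\sum_{k\ge2}\frac{x_i^k}{\prod_{l=2}^k(l\lambda_i-\lambda_j)} .$$
This function is entire and not a polynomial, so it is not algebraic. This contradiction proves Assumption 3.1(b).

For these systems, our conclusions hold on the sets $\mathcal M_t$, for all time differences outside a countable set. □

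## VIII. Conclusions

Under Assumption 3.1, snapshots of a polynomial flow at admissibly spaced times satisfy no nontrivial closed-form relation on any open subset of $\mathcal M_t$. For the classical Lorenz and Van der Pol systems, this rules out nontrivial exact closed-form Koopman models, with or without delays, at every sampling time and on every open region. Approximate methods are therefore unavoidable for these systems within this class of models. We have not determined whether the countable set of exceptional times is needed when the coefficients are transcendental. It also remains open to bound the error floor of Corollary 6.4 in terms of the size of the architecture.

## Appendix: Facts from Differential Algebra

All rings contain $\mathbb Q$. Facts (A2)–(A4) and (A6) are standard; see [25]. Fact (A5) is [26, Proposition 8.9].

**(A1)** Let a derivation of a field act coordinatewise on vectors. A subspace is stable if and only if the entries of its reduced echelon basis are constants. Indeed, the derivative of such a basis vector has no pivot entries, so it lies in the subspace only if it is zero. For a space of polynomials, apply this to its intersection with each finite span of monomials.

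**(A2)** The minimal primes over an ideal stable under a derivation are stable. In particular, the irreducible components of an invariant variety are invariant.

**(A3)** Elements of a field with a derivation are linearly dependent over its constants if and only if their Wronskian vanishes. Consequently, let $F\subseteq\Omega$ be differential fields with fields of constants $F_0$ and $\Omega_0$. Then $F$ and $\Omega_0$ are linearly disjoint over $F_0$, and $\operatorname{trdeg}_{F_0}\Omega_0\le\operatorname{trdeg}_F\Omega$.

**(A4)** A derivation that vanishes on a subfield can be prescribed arbitrarily on a transcendence basis over that subfield, and it is determined by these values. An element annihilated by all such derivations is algebraic over the subfield.

**(A5)** A finitely generated $\mathbb C[[x]]$-module with commuting operators $\nabla_1,\dots,\nabla_n$ that satisfy the Leibniz rule over $\partial_1,\dots,\partial_n$ is free. It has a basis annihilated by all the $\nabla_j$.

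**(A6)** Let $R$ and $F$ be differential field extensions of $K$. The fraction field of $R\otimes_KF$ modulo a minimal prime is a differential field generated by $R$ and $F$. In it, $R$ and $F$ are algebraically independent over $K$. We call it a *free composite*.
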